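\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Moment Convergence for Factor Augmented SGD}
\author{Claude}
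\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor-augmented stochastic gradient descent (FSGD) trains a model on latent factors that Oja's algorithm estimates from the same data stream. Li, Han and Yu (2026) proved a four-term bound on the $q$-th moment of its $\ell^s$ error. We give a short proof of their theorem from textbook facts, including the analysis of Oja's algorithm. One moment inequality controls both stochastic recursions, and stopping the moving minimizer makes its drift bound deterministic. The proof also removes the restriction on the time horizon and improves the subspace term from order $t^{-1/2}$ to order $t^{-1}$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD), which goes back to \citet{robbins}, becomes expensive when the predictors have a large dimension $d$. If they are driven by a few latent factors, one can run SGD on estimates of those factors instead. \citet{lhy} do this in a single pass, using each mini-batch of size $m$ for one SGD step and one step of Oja's algorithm \citep{oja}. The factors are recovered only up to a rotation that changes at every step, so the iterate $\theta_t$ follows a moving minimizer $\theta_t^*$. For step sizes of order $t^{-\gamma}$, their main result (Theorem~3.6 there) is
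\begin{equation}\label{eq:lhy}
\begin{aligned}
\big\||\theta_t-\theta_{t-1}^*|_s\big\|_q\le{}& A_1d^{-1/2}+A_2(m^{-1/2}+d^{-1/2})t^{-\gamma/2}\\
&+A_3\Big(C_{\alpha,\beta}+\frac{q^{1/2}}{\bar\rho_k}\Big)t^{-1/2}+A_4M_A\rho_k^{-1}t^{-(1-\gamma)}
\end{aligned}
\end{equation}
for $1\le t\le T$, where $\log T=O(\log d)$. The parameters are defined in Sections~\ref{sec:fsgd} and~\ref{sec:conv}.

The only proof of \eqref{eq:lhy} that we know is the original one. It imports the Schatten-norm analysis of Oja's algorithm by \citet{hnw}, the QR perturbation theorem of \citet{stewart}, the polar perturbation theorem of \citet{rcli}, the Davis--Kahan theorem, Rosenthal's inequality and a moment inequality of \citet{llsw}. It then solves the error recursion by estimating seven weighted sums. This suggests a question:

\begin{center}
\emph{Can the whole theorem, including the convergence of Oja's algorithm,\\ be obtained from one elementary moment inequality?}
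\end{center}

We show that it can. The inequality is Lemma~\ref{lem:step}, which we also prove. The simplifications are as follows.

\begin{enumerate}[leftmargin=*]
\item \textbf{One computation for online PCA.} We subtract the noiseless Oja trajectory and measure the remainder in Frobenius norm, up to a stopping time. The same computation with two choices of weight gives the probability of stopping and the convergence rate. No Schatten-norm inequality or union bound over time is needed.

\item \textbf{A stopped target.} We compare SGD with the minimizer frozen at that stopping time. This target has deterministically bounded increments, and short matrix identities replace the QR and polar perturbation theorems. The exceptional event enters as a bias, so its probability need not be small in terms of $T$.

\item \textbf{One scalar recursion.} Factor error and drift are split off by the triangle inequality. The squared error is then at most a convex combination of its previous value and the square of the desired bound. Restarting at time $t/2$ solves this recursion.
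\end{enumerate}

The outcome is Theorem~\ref{thm:main}. It has weaker hypotheses than the original theorem and implies \eqref{eq:lhy} for every $t\ge1$ (Corollary~\ref{cor:lhy}).

\subsection{Related Works}

\paragraph{HD-SGD.} The model, the algorithm and the division of the error into factor error, gradient noise and minimizer shift are due to \citet{lhy}. Lemma~\ref{lem:step} is a conditional form of Lemma~2 of \citet{llsw}, which extends an inequality of \citet{rio}. Our SGD recursion follows the pattern of tracking analyses such as \citet{cdh}. Proposition~\ref{prop:shift}(i) is the usual comparison of minimizer drift with gradient drift, found there and in \citet{lhy}.

\paragraph{Online PCA.} We follow the tangent matrix of the Oja iterate, as do \citet{azl} and \citet{hnw}. The idea of applying a smoothness inequality to its one-step expansion comes from the latter paper, which is the closest antecedent of Lemma~\ref{lem:oja}. \citet{ds} carry out that analysis in Frobenius norm with a free moment index, the choice of norm also made here. Exit times and linearizations of Oja's iteration appear in \citet{cw}, \citet{liang} and \citet{xl}. The last of these also uses the fact that a Procrustes residual is quadratic in the subspace error. A different route, through exterior powers, is developed by \citet{prs}. We use no result of these papers as an input.

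\paragraph{Notation} We write $|v|_s$ for the $\ell^s$ norm, $v^{\odot r}$ for the entrywise power and $\|\cdot\|_q$ for the $L^q$ norm. Throughout, $q\ge2$ is real, $s\ge2$ is an even integer, and
\[
\|v\|_{s,q}:=\big\||v|_s\big\|_q,\qquad \kappa:=\max\{q,s\}-1 .
\]
For a random matrix, $\|X\|_{F,q}$ is the $L^q$ norm of its Frobenius norm. The set $\OO_{d,k}$ consists of the $d\times k$ matrices with orthonormal columns, and $\OO_k=\OO_{k,k}$. For $Q,V\in\OO_{d,k}$,
\[
\dist(Q,V)^2:=\|QQ^\top-VV^\top\|_\op^2=1-\sigma_{\min}(V^\top Q)^2 .
\]
The letter $C$ stands for an absolute constant whose value may change.

\section{Factor Augmented SGD}\label{sec:fsgd}

\subsection{Factor Augmented Regression Model}

The observations are independent copies of $(x,y)$, where
\[
x=Bf+u\in\R^d,\qquad y=\mathcal M(f)+\varepsilon,\qquad f\in\R^k,\quad 1\le k<d,
\]
and $f,u,\varepsilon$ are independent. Put $M_f:=\|f\|_{2,q}$.

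\begin{assumption}\label{asp:factor}
The vectors $f$ and $u$ are centered, $B_0:=d^{-1/2}B\in\OO_{d,k}$, and the least eigenvalue $\lambda_f$ of $\Sigma_f:=\operatorname{Cov}(f)$ is positive. For every unit vector $v$, $\E\exp(\langle v,u\rangle^2/K_u^2)\le2$.
\end{assumption}

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma:=\operatorname{Cov}(x)$, with gap $\rho_k:=\lambda_k-\lambda_{k+1}>0$. Among the orthonormal bases of the leading $k$-dimensional eigenspace, let $V$ be closest to $B_0$ in Frobenius norm. Then $V^\top B_0$ is symmetric and positive semidefinite. Let $U$ be an orthonormal basis of the orthogonal complement. For $Q\in\OO_{d,k}$, choose measurably
\[
R(Q)\in\arg\min_{R\in\OO_k}\|V-QR\|_F .
\]
Thus $R(Q)$ maximizes $\langle Q^\top V,R\rangle$, and $Q^\top V=R(Q)H$ with $H\succeq0$. This is the rotation in the factor estimate of \citet{lhy}, who write $VO_\star$ for our $V$.

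\begin{proposition}[Factor Estimation]\label{prop:factor}
Under Assumption~\ref{asp:factor}, every fixed $Q\in\OO_{d,k}$ satisfies
\begin{gather*}
\|d^{-1/2}Q^\top x-Q^\top Vf\|_{s,q}\le CK_u\big(M_f\lambda_f^{-1/2}+k^{1/2}+q^{1/2}\big)d^{-1/2},\\
\|Q^\top V-R(Q)\|_\op\le\dist(Q,V)^2 .
\end{gather*}
\end{proposition}

\subsection{Online PCA}

At step $t\ge1$ we receive a fresh mini-batch $(x_{t,i},y_{t,i})_{i\le m}$, with latent factors $f_{t,i}$. Let $\Fcal_t$ be generated by the initial values $(Q_0,\theta_0)$ and the first $t$ batches, and write $\E_t=\E[\,\cdot\mid\Fcal_t]$. The subspace update is
\[
Q_t=\mathrm{QR}\big[(I+h_t\widehat\Sigma_t)Q_{t-1}\big],\qquad
\widehat\Sigma_t:=\frac1m\sum_{i=1}^mx_{t,i}x_{t,i}^\top,\qquad
h_t:=\frac{\alpha}{(\beta+t)\rho_k}.
\]
Here $\mathrm{QR}$ is Gram--Schmidt orthonormalization, so the triangular factor has positive diagonal. Optionally, $Q_t$ is then replaced by the orthonormal basis of its span closest to $Q_{t-1}$ in Frobenius norm. Our results cover both versions.\footnote{Algorithm~1 of \citet{lhy} uses $h_{t-1}$ at step $t$. This amounts to replacing $\beta$ by $\beta-1$.} The warm-up stage of FSGD enters only through the last condition below.

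\begin{assumption}\label{asp:oja}
Almost surely,
\[
\sup_{P\in\OO_{d,k}}\|(\widehat\Sigma_t-\Sigma)P\|_F\le M,\qquad
\|\widehat\Sigma_t\|_\op\le M_A,\qquad \dist(Q_0,V)\le\tfrac12 .
\]
\end{assumption}

With $\bar\rho_k:=\min\{\rho_k/M,\ \rho_k/\|\Sigma\|_\op,\ 1\}$, we require
\begin{equation}\label{eq:beta}
\alpha\ge2,\qquad \beta\ge300\,\alpha^2\bar\rho_k^{-2}\,q\log d .
\end{equation}

\begin{lemma}[Stopped Moment Bound for Oja Update]\label{lem:oja}
Under Assumption~\ref{asp:oja} and \eqref{eq:beta}, there is a stopping time $\tau\ge1$ with $\PP(\tau<\infty)\le d^{-q/2}$ such that, for every $t\ge0$,
\[
\dist(Q_t,V)^2\le\tfrac12\ \text{ on }\{t<\tau\},\qquad
\big\|\dist(Q_t,V)^2\,\one_{\{t<\tau\}}\big\|_q\le\frac{\beta}{\beta+t}.
\]
\end{lemma}

\subsection{SGD on Estimated Factors}

For a loss $l(\theta;f,y)$ with $\theta\in\R^p$, the parameter update is
\[
\theta_t=\theta_{t-1}-\frac{\eta_{t-1}}m\sum_{i=1}^m\nabla l(\theta_{t-1};\hat f_{t,i},y_{t,i}),\qquad
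\hat f_{t,i}:=d^{-1/2}Q_{t-1}^\top x_{t,i},
\]
where gradients are taken in $\theta$. As in \citet{lhy}, the risk $L(\theta;R):=\E\,l(\theta;Rf,y)$ is differentiated under the expectation, and $\theta^*(R)$ denotes its minimizer. The moving target is $\theta_t^*:=\theta^*(R_t)$ with $R_t:=R(Q_t)$.

\section{Convergence of FSGD}\label{sec:conv}

The conditions on the loss are needed only for deterministic $\theta,\theta'\in\R^p$, $R,R'\in\OO_k$ and $Q\in\OO_{d,k}$.

\begin{assumption}[Strong Convexity]\label{asp:convex}
For some $\mu>0$,
\[
\big\langle(\theta-\theta')^{\odot(s-1)},\nabla L(\theta;R)-\nabla L(\theta';R)\big\rangle\ge\mu|\theta-\theta'|_s^s .
\]
\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{asp:lip}
We have $\|\nabla l(\theta;f,y)\|_{s,q}<\infty$ and
\begin{align*}
\|\nabla l(\theta;Rf,y)-\nabla l(\theta';Rf,y)\|_{s,q}&\le L_{s,\theta}|\theta-\theta'|_s,\\
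\|\nabla l(\theta;Rf,y)-\nabla l(\theta;f',y)\|_{s,q}&\le L_{s,f}\|Rf-f'\|_{s,q}
\quad\text{for } f'\in\{R'f,\ d^{-1/2}Q^\top x\}.
\end{align*}
\end{assumption}

By the H\"older and Jensen inequalities, these assumptions force $\mu\le L_{s,\theta}$. Put $L_*:=L_{s,f}M_f/\mu$. The next result bounds the minimizer shift pathwise.

\begin{proposition}[Stability of $\theta^*$]\label{prop:shift}
Under Assumptions~\ref{asp:oja}, \ref{asp:convex} and~\ref{asp:lip}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|\theta^*(R)-\theta^*(R')|_s\le L_*\|R-R'\|_\op$ for all $R,R'\in\OO_k$;
\item $|\theta_t^*-\theta_{t-1}^*|_s\le9L_*M_Ah_t$ almost surely on $\{\dist(Q_{t-1},V)^2\le\frac12\}$.
\end{enumerate}
\end{proposition}

We measure gradient noise by the best constant in the mini-batch bound at a minimizer,
\[
\sigma:=\sup_{n\ge1,\ R\in\OO_k}n^{-1/2}\Big\|\sum_{i=1}^n\nabla l(\theta^*(R);Rf_i,y_i)\Big\|_{s,q}.
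\]
It is finite by \eqref{eq:sigma} below. We can now state the main result.

\begin{theorem}[Moment Convergence of FSGD]\label{thm:main}
Suppose Assumptions~\ref{asp:factor}, \ref{asp:oja}, \ref{asp:convex}, \ref{asp:lip} and condition \eqref{eq:beta} hold. Suppose that, for some $\gamma\in(0,1)$ and $c_-,c_+>0$,
\begin{equation}\label{eq:eta}
c_-t^{-\gamma}\le\eta_{t-1}\le\min\Big\{c_+t^{-\gamma},\ \frac{\mu}{2\kappa L_{s,\theta}^2}\Big\},\qquad t\ge1 .
\end{equation}
Let $e_0:=\|\theta_0-\theta_0^*\|_{s,q}$ and
\[
\Ecal_t:=a_1d^{-1/2}+a_2m^{-1/2}t^{-\gamma/2}+a_3\frac{\beta}{\beta+t}+a_4M_A\rho_k^{-1}t^{-(1-\gamma)},
\]
where
\[
a_1:=L_*+\frac{L_{s,f}K_u}{\mu}\big(M_f\lambda_f^{-1/2}+k^{1/2}+q^{1/2}\big),\quad
a_2:=\sigma\sqrt{\frac{\kappa c_+}{\mu}},\quad a_3:=L_*,\quad a_4:=\frac{\alpha L_*}{\mu c_-}.
\]
Then, for every $t\ge1$,
\begin{equation}\label{eq:main}
\|\theta_t-\theta_{t-1}^*\|_{s,q}\le C\Ecal_t+(e_0+C\Ecal_1)\exp\big(-\mu c_-t^{1-\gamma}/8\big).
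\end{equation}
\end{theorem}

The constant in the third term of \eqref{eq:lhy} is $C_{\alpha,\beta}=\sup_{z\ge1}z^{1/2}\big(\frac{\beta+1}{\beta+z}\big)^{\alpha/2}$.

\begin{corollary}[Theorem 3.6 of Li, Han and Yu]\label{cor:lhy}
Under the hypotheses of Theorem~\ref{thm:main}, the bound \eqref{eq:lhy} holds for every $t\ge1$, with constants independent of $d$, $m$ and $t$. Writing $K:=1+\sup_{t\ge1}t\exp(-\mu c_-t^{1-\gamma}/8)$, one can take
\[
A_i=CKa_i\quad(i=1,2,4),\qquad A_3=CK\big(\alpha^{1/2}a_3+\|\theta_0-\theta^*(I)\|_{s,q}\big).
\]
\end{corollary}

\begin{remark}[Hypotheses]
The hypotheses of \citet{lhy} imply ours. They take $\alpha\ge8$ to be an absolute constant, so their lower bound on $\beta$, with a suitable absolute constant, gives \eqref{eq:beta}. Their cap on the SGD step has $9$ where \eqref{eq:eta} has $2$. They write the polynomial schedule as $\tilde O((t+1)^{-\gamma})$, and we read this as their proof does, as a two-sided bound with absolute $c_\pm$. We do not need $\log T=O(\log d)$, or their condition that the Oja step be $O(k^{-2}M_A^{-1})$.
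\end{remark}

\begin{remark}[Constants]
With $D:=K_u^2M_f/\lambda_f+K_u(k^{1/2}+q^{1/2})+k^{1/2}M_f$, the four explicit constants of \citet{lhy} are absolute multiples of
\[
\frac{(L_{s,f}^2+\mu)^{1/2}}{\mu}D,\qquad
\sqrt{\frac\kappa\mu}\,(C_{s,q}+L_{s,f}D),\qquad
\frac{(L_{s,f}^2+\mu)^{1/2}}{\mu}k^{1/2}M_f,\qquad
\frac{L_{s,f}M_f}{\mu^2}.
\]
Their mini-batch constant $C_{s,q}$ is used uniformly over the rotation, and so is at least $\sigma$. Since $2K_u\lambda_f^{-1/2}\le1+K_u^2/\lambda_f$, these expressions dominate $a_1,\dots,a_4$ up to factors depending only on $\alpha$ and $c_\pm$.

The original proof also produces a remainder containing the initial error, which the statement \eqref{eq:lhy} leaves out. A bound valid at $t=1$ must depend on $\theta_0$, and the last term of \eqref{eq:main} records this dependence. That term is at most $C\Ecal_t$ beyond a time depending only on $\mu c_-$, $\gamma$ and $e_0/L_*$.
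\end{remark}

\section{Conclusion}

Moment convergence of FSGD follows from one smoothness inequality, applied to a stopped Oja process and then to SGD with a stopped target. The resulting bound holds at all times. Its subspace term is $\beta/(\beta+t)$ because the rotation error depends on the square of the subspace distance.

\section{Limitations}

The noise and drift terms keep their original orders, so balancing them still gives $t^{-1/3}$ at $\gamma=2/3$. We also inherit two restrictive assumptions. The almost-sure bound on $\widehat\Sigma_t$ forces bounded covariates. Lipschitz continuity in $f$ uniformly over $\theta$ excludes unconstrained least squares.

\appendix

\section{Proofs}

\subsection{Auxiliary Lemma}

\begin{lemma}[One-Step Moment Inequality]\label{lem:step}
Let $w,v$ be random vectors with finite $\|\cdot\|_{s,q}$ norms, and let $w$ be measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that, for constants $a,b\ge0$,
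\[
\big\langle w^{\odot(s-1)},\E[v\mid\mathcal G]\big\rangle\le-a|w|_s^s+b|w|_s^{s-2}\quad\text{almost surely.}
\]
Then $\|w+v\|_{s,q}^2\le(1-2a)\|w\|_{s,q}^2+2b+\kappa\|v\|_{s,q}^2$.
\end{lemma}

\begin{proof}
The function $z\mapsto|z|_s^q$ has a locally Lipschitz gradient. At $z\ne0$, its second derivative in direction $v$ is
\[
q(q-s)|z|_s^{q-2s}\langle z^{\odot(s-1)},v\rangle^2+q(s-1)|z|_s^{q-s}\sum_jz_j^{s-2}v_j^2\le q\kappa|z|_s^{q-2}|v|_s^2,
\]
by H\"older's inequality, dropping the first term if $q<s$. By H\"older's inequality again, $\Phi(r):=\E|w+rv|_s^q$ satisfies $\Phi''\le q\kappa\Phi^{1-2/q}\|v\|_{s,q}^2$ almost everywhere. If $\Phi>0$ on $[0,1]$, then $(\Phi^{2/q})''\le\frac2q\Phi^{2/q-1}\Phi''\le2\kappa\|v\|_{s,q}^2$, and Taylor's formula gives
\[
\|w+v\|_{s,q}^2\le\|w\|_{s,q}^2+2\|w\|_{s,q}^{2-q}\,\E\big[|w|_s^{q-s}\langle w^{\odot(s-1)},v\rangle\big]+\kappa\|v\|_{s,q}^2 .
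\]
The event $\{w=0\}$ contributes zero to the middle term. If $\Phi$ has a zero, then $w$ is a constant multiple of $v$, and the same inequality follows from $\kappa\ge1$. Now condition on $\mathcal G$ in the middle term and use $\E|w|_s^{q-2}\le\|w\|_{s,q}^{q-2}$.
\end{proof}

With $a=b=0$, induction gives $\|\sum_{i\le n}\xi_i\|_{s,q}^2\le\kappa n\|\xi_1\|_{s,q}^2$ for centered i.i.d.\ vectors $\xi_i$. Assumption~\ref{asp:lip} and Proposition~\ref{prop:shift}(i) therefore yield
\begin{equation}\label{eq:sigma}
\sigma\le\kappa^{1/2}\big(\|\nabla l(\theta^*(I);f,y)\|_{s,q}+2L_{s,f}M_f+2L_{s,\theta}L_*\big).
\end{equation}

\subsection{Proof for Proposition~\ref{prop:factor}}

We have $\Sigma=dB_0\Sigma_fB_0^\top+\operatorname{Cov}(u)$. The first summand has rank $k$ and the second has operator norm at most $K_u^2$. Hence $\lambda_{k+1}\le K_u^2$ by the min--max principle, and
\[
d\lambda_f\,U^\top B_0B_0^\top U\preceq U^\top\Sigma U\preceq K_u^2I .
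\]
Since $H_0:=V^\top B_0$ satisfies $0\preceq H_0\preceq I$,
\[
(B_0-V)^\top(B_0-V)=2(I-H_0)\preceq2(I-H_0^2)=2B_0^\top UU^\top B_0 .
\]
Together these give $\|B_0-V\|_\op^2\le2K_u^2/(d\lambda_f)$. Next, the unit sphere of $\R^k$ has a $\frac12$-net with at most $5^k$ points, so $\PP(|Q^\top u|_2>2K_uz)\le2\cdot5^k\exp(-z^2)$. Integrating gives $\|Q^\top u\|_{2,q}\le CK_u(k^{1/2}+q^{1/2})$. The first claim now follows from $|\cdot|_s\le|\cdot|_2$ and
\[
d^{-1/2}Q^\top x-Q^\top Vf=Q^\top(B_0-V)f+d^{-1/2}Q^\top u .
\]
For the second, write $Q^\top V=R(Q)H$ with $0\preceq H\preceq I$. Then
\[
\|Q^\top V-R(Q)\|_\op=1-\sigma_{\min}(H)\le1-\sigma_{\min}(H)^2=\dist(Q,V)^2.\tag*{$\square$}
\]

\subsection{Proof for Lemma~\ref{lem:oja}}

Put $n_t:=\beta+t$, $\nu:=\alpha/\bar\rho_k$ and $\epsilon_t:=\nu/n_t$. Then $h_tM$ and $h_t\|\Sigma\|_\op$ are at most $\epsilon_t$, and $\epsilon_t\le1/5$ by \eqref{eq:beta}. When $V^\top Q_t$ is invertible, define the tangent matrix $W_t$ by
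\[
Q_t(V^\top Q_t)^{-1}=V+UW_t .
\]
Taking operator norms gives $\sigma_{\min}(V^\top Q_t)^{-2}=1+\|W_t\|_\op^2$, that is,
\begin{equation}\label{eq:tan}
\dist(Q_t,V)^2=\frac{\|W_t\|_\op^2}{1+\|W_t\|_\op^2}.
\end{equation}
In particular $\|W_0\|_\op\le1/\sqrt3$. The noiseless update is the linear map
\[
\Lcal_tW:=(I+h_tU^\top\Sigma U)\,W\,(I+h_tV^\top\Sigma V)^{-1}.
\]
It multiplies both the operator norm and the Frobenius norm by at most
\begin{equation}\label{eq:contract}
\frac{1+h_t\lambda_{k+1}}{1+h_t\lambda_k}\le1-\frac{h_t\rho_k}2\le\frac{n_{t-1}}{n_t}.
\end{equation}

\paragraph{Step 1: One update.} Suppose $\|W_{t-1}\|_\op\le1$. Set
\[
X:=V+UW_{t-1},\qquad Y:=\Lcal_tW_{t-1},\qquad N:=h_t(\widehat\Sigma_t-\Sigma)X(I+h_tV^\top\Sigma V)^{-1}.
\]
Then $\E_{t-1}N=0$. Also $\|N\|_F\le\sqrt2\epsilon_t<1$, because $X$ is $Q_{t-1}$ times a matrix of operator norm at most $\sqrt2$. The column space of $Q_t$ is that of
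\[
(I+h_t\widehat\Sigma_t)X(I+h_tV^\top\Sigma V)^{-1}=V+UY+N .
\]
Hence $W_t$ exists and equals $(Y+U^\top N)(I+V^\top N)^{-1}$. For $J_t:=W_t-Y$, this reads
\[
J_t=(U^\top-YV^\top)N-J_tV^\top N .
\]
The first term on the right has conditional mean zero. Its Frobenius norm is at most $2\epsilon_t$, since $\|U^\top-YV^\top\|_\op^2=1+\|Y\|_\op^2\le2$. It follows that
\begin{equation}\label{eq:J}
\|J_t\|_F\le\frac{2\epsilon_t}{1-\sqrt2\epsilon_t}\le3\epsilon_t,\qquad
\|\E_{t-1}J_t\|_F\le3\sqrt2\,\epsilon_t^2\le5\epsilon_t^2 .
\end{equation}

\paragraph{Step 2: Subtract the noiseless trajectory.} Define
\[
\Delta_t:=W_t-\Lcal_t\cdots\Lcal_1W_0,\qquad \tau:=\inf\{t:\|\Delta_t\|_F>1/3\},
\]
so that $\Delta_0=0$. For $t<\tau$, \eqref{eq:contract} gives
\begin{equation}\label{eq:W}
\|W_t\|_\op\le\frac{\beta}{\sqrt3\,n_t}+\|\Delta_t\|_F<1 .
\end{equation}
By induction, Step~1 applies at every $1\le t\le\tau$. Thus $\tau$ is well defined, and $\Delta_t=\Lcal_t\Delta_{t-1}+J_t$ at these times. By \eqref{eq:tan} and \eqref{eq:W}, $\dist(Q_t,V)^2\le\frac12$ for $t<\tau$.

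\paragraph{Step 3: One moment bound, two weights.} Let $r\ge2$, and take either $\omega_t\equiv1$ or $\omega_t=n_t$. Decompose $S_t:=\omega_{t\wedge\tau}\Delta_{t\wedge\tau}$ as $w+v$, where
\[
w:=\omega_t\Lcal_t\Delta_{t-1}\one_{\{t\le\tau\}}+S_{t-1}\one_{\{t>\tau\}},\qquad
v:=\omega_tJ_t\one_{\{t\le\tau\}} .
\]
The matrix $w$ is $\Fcal_{t-1}$-measurable, and $\|w\|_F\le\|S_{t-1}\|_F$ for both weights by \eqref{eq:contract}. By \eqref{eq:J} and the definition of $\tau$, we have $\|v\|_F\le3\omega_t\epsilon_t$ and $\langle w,\E_{t-1}v\rangle\le\frac53\omega_t^2\epsilon_t^2$. Apply Lemma~\ref{lem:step} with exponents $(2,r)$ and $a=0$, and sum over time:
\begin{equation}\label{eq:S}
\|S_t\|_{F,r}^2\le\Big(\frac{10}3+9(r-1)\Big)\sum_{j=1}^t\omega_j^2\epsilon_j^2\le9r\sum_{j=1}^t\omega_j^2\epsilon_j^2 .
\end{equation}

First take $\omega_t\equiv1$ and $r=2q\log d\ge2$. Since $\sum_{j\ge1}\epsilon_j^2\le\nu^2/\beta$, Markov's inequality and \eqref{eq:beta} give, for every $t$,
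\[
\PP(\tau\le t)=\PP\big(\|S_t\|_F>\tfrac13\big)\le(81r\nu^2/\beta)^{r/2}\le0.54^{\,q\log d}\le d^{-q/2}.
\]
Next take $\omega_t=n_t$ and $r=2q$. Then \eqref{eq:S} and \eqref{eq:beta} give $\|\Delta_t\one_{\{t<\tau\}}\|_{F,2q}^2\le18q\nu^2t/n_t^2\le\beta/(6n_t)$. By \eqref{eq:tan} and \eqref{eq:W},
\[
\big\|\dist(Q_t,V)^2\one_{\{t<\tau\}}\big\|_q\le\frac{2\beta^2}{3n_t^2}+\frac{\beta}{3n_t}\le\frac\beta{n_t}.\tag*{$\square$}
\]

\subsection{Proof for Proposition~\ref{prop:shift}}

\paragraph{Step 1: The minimizer.} Put $\theta'=\theta^*(R')$. Each gradient vanishes at its own minimizer. Assumption~\ref{asp:convex} with H\"older's inequality, followed by Assumption~\ref{asp:lip}, therefore gives
\[
\mu|\theta^*(R)-\theta'|_s\le|\nabla L(\theta';R)|_s=|\nabla L(\theta';R)-\nabla L(\theta';R')|_s\le L_{s,f}M_f\|R-R'\|_\op .
\]
This proves (i).

\paragraph{Step 2: The basis.} If $x_0$ lies in the support of $x$, then $(x_0,\dots,x_0)$ lies in the support of a batch, so $|x_0|_2^2\le M_A$. Consequently $\|\widehat\Sigma_t\|_F\le\tr\widehat\Sigma_t\le M_A$ almost surely.

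Write $(I+h_t\widehat\Sigma_t)Q_{t-1}=Q'\Gamma$ for the QR factorization. The singular values of $\Gamma$ satisfy $1\le\sigma_i\le1+h_t\lambda_i(\widehat\Sigma_t)$. Those of $\Gamma-\Gamma^{-\top}$ are thus $\sigma_i-\sigma_i^{-1}\le2h_t\lambda_i(\widehat\Sigma_t)$. Now $\Gamma$ is upper triangular, $\Gamma^{-\top}$ is lower triangular, and $|z-1|\le|z-z^{-1}|$ for $z>0$. Comparing entries gives
\[
\|\Gamma-I\|_F\le\|\Gamma-\Gamma^{-\top}\|_F\le2h_tM_A .
\]
Since $Q'-Q_{t-1}=h_t\widehat\Sigma_tQ_{t-1}-Q'(\Gamma-I)$, and the optional alignment can only reduce the distance to $Q_{t-1}$, we obtain $\|Q_t-Q_{t-1}\|_F\le3h_tM_A$.

\paragraph{Step 3: The rotation.} Let $Z:=R_{t-1}-R_t$ and $Q_{t-1}^\top V=R_{t-1}H$. On the event in (ii), $H\succeq I/\sqrt2$. Optimality of $R_t$ gives $\langle Q_t^\top V,Z\rangle\le0$. Hence
\begin{align*}
\frac{\|Z\|_F^2}{2\sqrt2}&\le\frac12\tr(HZ^\top Z)=\tr\big(H(I-R_{t-1}^\top R_t)\big)=\langle Q_{t-1}^\top V,Z\rangle\\
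&\le\langle(Q_{t-1}-Q_t)^\top V,Z\rangle\le3h_tM_A\|Z\|_F .
\end{align*}
So $\|Z\|_F\le9h_tM_A$, and (ii) follows from (i).\hfill$\square$

\subsection{Proof for Theorem~\ref{thm:main}}

Let $\tau$ be as in Lemma~\ref{lem:oja}, and define the stopped target $z_t:=\theta^*_{t\wedge\tau}$. By Proposition~\ref{prop:shift}(ii), $|z_t-z_{t-1}|_s\le9L_*M_Ah_t$ almost surely. Therefore
\[
e_t:=\|\theta_t-z_{t-1}\|_{s,q}+9L_*M_Ah_t\qquad(t\ge1)
\]
satisfies $\|\theta_t-z_t\|_{s,q}\le e_t$. This inequality also holds at $t=0$.

Fix $t\ge1$. Write $\eta:=\eta_{t-1}$, $R:=R_{(t-1)\wedge\tau}$ and $\delta_t:=\mu\eta/2$. By \eqref{eq:eta} and $\mu\le L_{s,\theta}$, we have $\delta_t\le1/4$. Batch $t$ is independent of $\Fcal_{t-1}$, which determines $\theta_{t-1}$, $Q_{t-1}$ and $R$. We may thus apply the bounds stated for deterministic arguments conditionally on $\Fcal_{t-1}$, and then take $L^q$ norms.

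\paragraph{Step 1: An SGD step with exact factors.} Let
\[
w:=\theta_{t-1}-z_{t-1},\qquad g:=\frac1m\sum_{i=1}^m\nabla l(\theta_{t-1};Rf_{t,i},y_{t,i}).
\]
Since $z_{t-1}=\theta^*(R)$, Assumption~\ref{asp:convex} gives $\langle w^{\odot(s-1)},\E_{t-1}g\rangle\ge\mu|w|_s^s$. Comparing $g$ with the batch gradient at $z_{t-1}$ gives $\|g\|_{s,q}\le L_{s,\theta}\|w\|_{s,q}+\sigma m^{-1/2}$. Lemma~\ref{lem:step} with $a=\mu\eta$ and $b=0$, followed by \eqref{eq:eta}, yields
\begin{equation}\label{eq:exact}
\|w-\eta g\|_{s,q}^2\le(1-2\mu\eta+2\kappa\eta^2L_{s,\theta}^2)\|w\|_{s,q}^2+\frac{2\kappa\eta^2\sigma^2}m
\le(1-\delta_t)^2e_{t-1}^2+4\delta_t\Ecal_t^2 .
\end{equation}

\paragraph{Step 2: Factor error and drift.} The second bound of Proposition~\ref{prop:factor} gives
\[
\|Q_{t-1}^\top V-R\|_\op\le\dist(Q_{t-1},V)^2\one_{\{t-1<\tau\}}+2\cdot\one_{\{\tau<\infty\}} .
\]
By Lemma~\ref{lem:oja}, the right side has $L^q$ norm at most $2\beta/(\beta+t)+2d^{-1/2}$. Let $\hat g$ be the batch gradient that FSGD actually uses. Assumption~\ref{asp:lip} and the first bound of Proposition~\ref{prop:factor} now give
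\[
\|\hat g-g\|_{s,q}\le L_{s,f}\|\hat f_{t,1}-Rf_{t,1}\|_{s,q}
\le C\mu\Big(a_1d^{-1/2}+a_3\frac\beta{\beta+t}\Big)\le C\mu\Ecal_t .
\]
For the drift, $h_t\le\alpha/(\rho_kt)$ and $\eta\ge c_-t^{-\gamma}$ imply $9L_*M_Ah_t\le9\mu\eta\,\Ecal_t$.

\paragraph{Step 3: The recursion.} We have $\theta_t-z_{t-1}=(w-\eta g)+\eta(g-\hat g)$. By Step~2 and the triangle inequality,
\[
e_t\le\|w-\eta g\|_{s,q}+C\delta_t\Ecal_t .
\]
Square this using $(a+b)^2\le a^2/(1-\delta_t)+b^2/\delta_t$, and insert \eqref{eq:exact}. For an absolute constant $C_0$ and all $t\ge1$,
\begin{equation}\label{eq:rec}
e_t^2\le(1-\delta_t)e_{t-1}^2+\delta_t(C_0\Ecal_t)^2 .
\end{equation}

\paragraph{Step 4: Solving the recursion.} The sequence $\Ecal_t$ is nonincreasing, and $t\Ecal_t$ is nondecreasing. The right side of \eqref{eq:rec} is a convex combination, so $e_j\le\max\{e_0,C_0\Ecal_1\}$ for every $j$. Restart \eqref{eq:rec} at $j=\lfloor t/2\rfloor$. Each of the remaining $t-j\ge t/2$ steps has $\delta_i\ge\mu c_-t^{-\gamma}/2$ and $\Ecal_i\le2\Ecal_t$. Hence
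\[
e_t^2\le\exp\big(-\mu c_-t^{1-\gamma}/4\big)(e_0+C_0\Ecal_1)^2+(2C_0\Ecal_t)^2 .
\]
Finally, Proposition~\ref{prop:shift}(i) gives $|z_{t-1}-\theta^*_{t-1}|_s\le2L_*\one_{\{\tau<\infty\}}$. Therefore
\[
\|\theta_t-\theta_{t-1}^*\|_{s,q}\le e_t+2L_*d^{-1/2}\le e_t+2\Ecal_t,
\]
which proves \eqref{eq:main}.\hfill$\square$

\subsection{Proof for Corollary~\ref{cor:lhy}}

Since $\Ecal_1\le t\Ecal_t$, the right side of \eqref{eq:main} is at most $CK\Ecal_t+Ke_0/t$. By Proposition~\ref{prop:shift}(i), $e_0\le\|\theta_0-\theta^*(I)\|_{s,q}+2a_3$. Taking $z=1$ and $z=\beta/\alpha$ in the definition of $C_{\alpha,\beta}$ shows that $C_{\alpha,\beta}\ge1$ and
\[
C_{\alpha,\beta}\ge(\beta/\alpha)^{1/2}(1+1/\alpha)^{-\alpha/2}\ge\tfrac12(\beta/\alpha)^{1/2}.
\]
It follows that
\[
\frac1t\le C_{\alpha,\beta}\,t^{-1/2},\qquad
\frac\beta{\beta+t}\le\frac12\Big(\frac\beta t\Big)^{1/2}\le\alpha^{1/2}C_{\alpha,\beta}\,t^{-1/2}.
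\]
Substituting these two bounds gives \eqref{eq:lhy}.\hfill$\square$

\end{document}
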